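# Minimax Dynamic Regret for Convex Reinforcement Learning with Unknown and Changing Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in which each episode's loss is an adversarially chosen convex function of the occupancy measure, and the transition function is unknown and changes over time. Moreno et al. (2024b) obtained dynamic regret

$$\tilde O\big(\sqrt{(1+\Delta_\pi)T}+\min\{\sqrt{LT},\ \Delta_P^{1/3}T^{2/3}\}\big),$$

where $T$ is the number of episodes, $\Delta_\pi$ is the path length of the benchmark policies, $L$ is the number of stationary pieces of the transitions, and $\Delta_P$ is their total variation. They assume that every episode supplies a sample from every state-action pair, and they leave open the case that requires exploration. We settle this case up to logarithmic factors and polynomial factors in the size of the MDP.

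We first prove that the term $\min\{\sqrt{LT},\Delta_P^{1/3}T^{2/3}\}$ is necessary even for one known loss function, one fixed benchmark policy and four states. With linear losses, the regret in that setting is $O(\sqrt T)$. We then give an efficient algorithm that attains the displayed rate with high probability in every tabular MDP, without knowing $L$, $\Delta_P$ or $\Delta_\pi$. Its design extends the separation of costs from transitions, and the pairing of a correction term with a test, that Chen and Luo (2022) introduced for stochastic shortest path problems.

## 1 Introduction

In convex reinforcement learning, also called concave utility reinforcement learning, the loss of a policy is a convex function of its state-action visitation probabilities. Examples include pure exploration, imitation learning and some mean-field control problems (Hazan et al., 2019; Zahavy et al., 2021). Ordinary reinforcement learning is the linear case. In applications such as matching electricity demand to a daily target, the objective changes in every episode and the dynamics also change from time to time. The appropriate criterion is then dynamic regret, which compares the learner with a sequence of policies.

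The best existing guarantee for this problem is that of MetaCURL (Moreno et al., 2024b). It assumes that the next state is a known function of the current state, the action and an observed external noise. One trajectory then gives a sample for every state-action pair, so the learner never has to explore. Its authors leave efficient learning under non-stationary dynamics that require exploration to future work.

The standard tool for exploring under unknown non-stationarity is MASTER (Wei and Luo, 2021), which detects changes by monitoring the learner's losses. It does not apply here, for two reasons. Adversarial losses vary even when the dynamics do not. Also, with a convex objective, a trajectory need not give an unbiased estimate of the learner's own loss.

We determine the minimax regret without any structural assumption on the dynamics.

- In Section 3, we prove a lower bound of $\tilde\Omega(\sqrt{(1+\Delta_\pi)T}+\min\{\sqrt{LT},\Delta_P^{1/3}T^{2/3}\})$. The second term persists when the loss and the benchmark are both constant, which separates convex objectives from linear ones.
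- In Sections 4 and 5, we develop two components. One tests the transition model and never sees the losses. The other plans against the losses and never sees the trajectories.
- In Section 6, we connect them by a random schedule and match the lower bound with high probability, simultaneously for all benchmark sequences. The algorithm knows none of $L,\Delta_P,\Delta_\pi$ and uses $O(\log^2T)$ dynamic programming passes per episode. By comparison, periodically restarting an algorithm for stationary dynamics gives $L^{1/3}T^{2/3}$ and requires knowing $L$.

Throughout, optimality refers to the dependence on $T,L,\Delta_P$ and $\Delta_\pi$. We do not claim that our dependence on the numbers of states and actions, or on the horizon, is tight.

**Techniques.** We build on the design of Chen and Luo (2022). They keep separate statistics and reset rules for costs and transitions: a failed transition test resets both sides, while a cost reset leaves the transition estimate alone. They also add a correction term to the cost that cancels the effect of small non-stationarity, and use tests to catch large non-stationarity. We make their separation complete, so that the loss may change in every episode and the learner's own loss never has to be observed.

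Their correction is uniform over state-action pairs and cancels error along the learner's trajectory. Ours has to cancel error along the benchmark's trajectory, so we give it the inverse-occupancy form used by Luo et al. (2021) and Jin et al. (2023). The main step shows that whenever a correction is too small on an interval, playing the corresponding policy on that interval makes the transition test fail.

We try corrections of all sizes on random intervals, in the spirit of the replays of Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). To make these trials cheap with high probability, we couple the policies through a fixed-point equation, a device reminiscent of Blum and Mansour (2007). The lower bound uses the moment matching method for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

**Related Work.** For fixed unknown transitions, Rosenberg and Mansour (2019) and Moreno et al. (2025) obtain $\tilde O(\sqrt T)$ static regret for adversarial convex criteria. In that special case, the latter bound has better polynomial factors than ours. Li et al. (2024) bound dynamic regret for adversarial linear losses, also with fixed transitions.

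For changing transitions and linear losses, Mao et al. (2021), Wei and Luo (2021) and Chen and Luo (2022) give bounds that grow with the variation of the losses. Jin et al. (2023) allow adversarial losses and pay for the total deviation from a single transition function, which one change can make linear in $T$. Abbasi-Yadkori et al. (2013), Schlisselberg et al. (2026) and Wang et al. (2026) study fully or partly adversarial transitions, again with linear losses.

## 2 Preliminaries

The MDP has $S\ge2$ states, $A\ge2$ actions, horizon $H$ and initial state $s_{\rm init}$. Let $\mathcal Z$ be the set of triples $z=(h,s,a)$ with $h\in[H]$, and let $d=|\mathcal Z|=HSA$. A transition function $P$ assigns a next-state distribution $P(z)$ to each $z$. A policy $\pi$ assigns an action distribution $\pi(\cdot|h,s)$ to each layer and state, and we write $\pi(z)=\pi(a|h,s)$.

The occupancy measure $q^{\pi,P}(z)$ is the probability of visiting $z$. It lies in the set $\mathcal Q$ of nonnegative vectors on $\mathcal Z$ whose entries sum to one in each layer. For fixed $P$, the set of occupancy measures is convex, and each of its elements $q$ is induced by the policy $\pi(a|h,s)\propto q(h,s,a)$.

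Before the interaction, the environment fixes transition functions $P_1,\dots,P_T$ and convex functions $F_1,\dots,F_T:\mathcal Q\to\mathbb R$. Each $F_t$ has a subgradient $\nabla F_t(q)\in[-1,1]^{\mathcal Z}$ at every $q$. Hence $F_t$ is $1$-Lipschitz in $\ell_1$, and its values differ by at most $2H$. In episode $t$, the learner picks $\pi_t$ and observes one trajectory $(s_1,a_1,\dots,s_{H+1})$ generated by $\pi_t$ and $P_t$. It then receives $F_t$.

**Learning Objective.** The dynamic regret against benchmark policies $\pi^\star_1,\dots,\pi_T^\star$ is

$$R_T=\sum_{t=1}^T\Big(F_t(q^{\pi_t,P_t})-F_t(q^{\pi^\star_t,P_t})\Big).$$

As in Moreno et al. (2024b), non-stationarity is measured by

$$L=1+\sum_{t<T}\mathbb 1\{P_{t+1}\ne P_t\},\qquad \Delta_P=\sum_{t<T}\max_z\|P_{t+1}(z)-P_t(z)\|_1,$$

$$\Delta_\pi=\sum_{t<T}\max_{h,s}\|\pi^\star_{t+1}(\cdot|h,s)-\pi^\star_t(\cdot|h,s)\|_1 .$$

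For an interval $I$, the quantities $L_I$, $\Delta_{P,I}$ and $\Delta_{\pi,I}$ restrict these sums to $t$ with $t,t+1\in I$.

**Other Notations.** Fix a failure probability $\delta\in(0,1)$ and define

$$\iota=\lceil8\ln(2dT/\delta)\rceil,\qquad \kappa=H^2d\sqrt S,\qquad \theta=10^5Sd\,\iota^2 .$$

We write $(x)_+=\max\{x,0\}$, and $\tilde O$ hides powers of $\iota$. For $N=2^n$, the *dyadic intervals* of $[N]$ are the sets $[(l-1)2^j+1,\ l2^j]\subseteq[N]$. There are fewer than $2N$ of them. If $N\le T$, every subinterval of $[N]$ is a disjoint union of at most $2(n+1)\le2\iota$ dyadic intervals.

## 3 Lower Bound

Our first result shows that each term of the target rate is needed on its own.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $S=4$, $A=H=2$ and $T\ge2$. Fix budgets $\bar L\in[1,T]$, $\bar\Delta_P\ge0$ and $\bar\Delta_\pi\in[0,T]$, and any learner, which may know these budgets.*

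*(a) There is an instance with $L\le\bar L$, $\Delta_P\le\bar\Delta_P$, a constant loss function known to the learner, and a constant benchmark, on which*

$$\mathbb E[R_T]\ge \frac{c}{\ln^2T}\min\big\{\sqrt{\bar LT},\ \bar\Delta_P^{1/3}T^{2/3}\big\}.$$

*(b) There is an instance with constant transitions and $\Delta_\pi\le\bar\Delta_\pi$ on which $\mathbb E[R_T]\ge c\sqrt{(1+\bar\Delta_\pi)T}$.*

Part (b) is standard. Part (a) does not follow from the lower bounds for non-stationary reinforcement learning (Mao et al., 2021; Chen and Luo, 2022), whose benchmarks switch along with the environment. In fact, it is false for linear losses. In an MDP of this size, Exp3 (Auer et al., 2002) over the deterministic policies has $O(\sqrt T)$ static regret however the transitions change.

In our construction, each action tosses a slightly biased coin, and its loss is the absolute value of the bias. The biases are redrawn at every change. One action has a smaller absolute bias on average, but the two bias distributions share their first $O(\log T)$ moments, so the learner cannot tell which action it is.

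The proof is in Appendix B. It lets the learner see both coins in every episode, so the bound holds even when no exploration is needed.

## 4 Basic Framework: A Frozen Model and a Transition Test

The learner works in *blocks*. Within a block it uses a fixed model $\hat P$, which it compares with the data of every dyadic interval. For distributions $p,p'$ over states and a radius $r\ge0$, define

$$D_r(p,p')=\sum_s\Big(|p(s)-p'(s)|-r\sqrt{p'(s)}-r^2\Big)_+ .$$

This is the $\ell_1$ distance that remains after allowing a Bernstein-type error in each coordinate. It is non-increasing in $r$.

For an interval $I$, let $m_I(z)$ be the number of visits to $z$ during $I$, and let $\bar P_I(z)$ be the empirical next-state distribution of those visits. Define

$$\sigma_I(z)=6\sqrt{\iota/\max\{1,m_I(z)\}}.$$

> **Algorithm 1: Blocks with a transition test**
>
> **Initialize:** every row of $\hat P$ is uniform, and $N\leftarrow1$.
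>
> Repeat the following block until $T$ episodes have been played.
>
> 1. Number the upcoming episodes $1,\dots,N$. Set $\lambda=\sqrt{S/N}$ and start a new copy of Algorithm 3 with input $(\hat P,N)$.
> 2. For $t=1,\dots,N$:
>    - Play the policy $\pi_t$ of Algorithm 3, and pass $F_t$ to it.
>    - **(Test)** A dyadic interval $I$ ending at $t$ *fails* if some $z$ with $m_I(z)\ge1$ has $D_{4\sigma_I(z)}(\bar P_I(z),\hat P(z))>\lambda$. Otherwise it *passes*.
>    - If some interval fails, pick one such pair $(I,z)$, set $\hat P(z)\leftarrow\bar P_I(z)$ and $N\leftarrow1$, and end the block.
> 3. If no interval failed, set $N\leftarrow2N$.

We call $N$ the *planned length* of the block. Learning about the losses restarts in every block, while the model changes only after a failed test.

The next two lemmas hold on a concentration event $\mathcal E$ of probability at least $1-\delta/2$, defined in Lemma 7. They do not depend on how the policies are chosen. Both are proved in Appendix C.

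**Lemma 1.** *Each planned length is at most $T$, and the planned lengths sum to at most $2T$. On $\mathcal E$, the number of blocks is*

$$B=\tilde O\big(\min\{dL,\ d+(d\Delta_P)^{2/3}T^{1/3}\}\big).$$

The second lemma describes what a passed test certifies. Within a block, let

$$\epsilon_t(z)=\tfrac12\|P_t(z)-\hat P(z)\|_1\in[0,1],\qquad q_t=q^{\pi_t,P_t},\qquad \hat q_t=q^{\pi_t,\hat P}.$$

For $x>0$, we read $\min\{1,x/0\}$ as $1$.

**Lemma 2.** *Suppose that $\mathcal E$ holds, that the dyadic interval $I$ passes, and that $\gamma\ge\max\{\lambda,\Delta_{P,I}\}$. Then*

$$\text{(a)}\quad\sum_{t\in I}\|q_t-\hat q_t\|_1\le4H^2\gamma|I|+\frac{H\theta}\gamma,$$

$$\text{(b)}\quad\sum_{t\in I}\max_z\Big(\epsilon_t(z)-\min\Big\{1,\frac{24H\gamma}{\hat q_t(z)}\Big\}\Big)_+\le\frac\theta\gamma .$$

Part (a) controls the model error along the learner's own policies. Part (b) bounds the error at every $z$ by a quantity that the learner can compute, up to a remainder whose bound does not grow with $|I|$. This quantity will be our correction term.

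## 5 Planning with a Correction Term

Fix a block with $N=2^n$. The best value of $\gamma$ in Lemma 2 depends on the unknown non-stationarity, so we keep one *level* for each

$$\gamma_i=2^i\lambda,\qquad i=0,\dots,\lfloor n/2\rfloor.$$

Let $\Lambda=\{(i,j)\in\mathbb Z_{\ge0}^2:2i+j\le n\}$ and $K=|\Lambda|\le(n+1)^2$.

In each episode, the planner outputs a *default* $v_t$ and one *probe* $v_t^i$ per level. All of these are occupancy measures under $\hat P$. The correction term of level $i$ and its *deficit* are

$$b_t^i(z)=2H\min\Big\{1,\frac{24KH\gamma_i}{v_t^i(z)}\Big\},\qquad x_t^i=\max_z\Big(\epsilon_t(z)-\frac{b_t^i(z)}{2H}\Big)_+\in[0,1].$$

The deficit is the part of the model error that the correction fails to cover. It is used only in the analysis.

The planner uses two known subroutines.

**Mirror descent.** This is the closed-form update of Moreno et al. (2024a), with the uniform mixing of Herbster and Warmuth (1998). It starts from the uniform policy. Given its current policy $\pi$, a rate $\eta$ and a loss vector $g$, it sets $V(H+1,\cdot)=0$ and computes, backward in $h$ and for $z=(h,s,a)$,

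$$Q(z)=\eta g(z)+\langle\hat P(z),V(h+1,\cdot)\rangle,\qquad V(h,s)=-\ln\sum_a\pi(a|h,s)e^{-Q(h,s,a)}.$$

Its next policy is $(1-\frac1{2N})\,\pi(z)e^{V(h,s)-Q(z)}+\frac1{2NA}$.

**Combiner.** This is the strongly adaptive experts scheme of Daniely et al. (2015). It keeps a weight $W_{I,e}$, initially $1$, for each dyadic interval $I$ and expert $e$. It outputs the distribution

$$w_t(e)\propto\sum_{I\ni t}W_{I,e}/\sqrt{|I|}.$$

Given losses $y_t$ whose entries differ by at most $4H^2$, it sets $\rho_t(e)=(\langle w_t,y_t\rangle-y_t(e))/(4H^2)$. It then multiplies $W_{I,e}$ by $1+\rho_t(e)/(2\sqrt{|I|})$ for every $I\ni t$.

> **Algorithm 2: Planner**
>
> **Input:** $\hat P$ and $N=2^n$.
>
> **Initialize:** a mirror descent copy $(i,k)$ with rate $2^k/(H\sqrt N)$ for each level $i$ and $k=0,\dots,n$; a combiner over the experts $\{\circ,0,\dots,n\}$ for each level; and a top combiner over the levels.
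>
> For $t=1,\dots,N$:
>
> 1. Let $u_t^{i,k}$ be the occupancy measure of copy $(i,k)$ under $\hat P$. Let $w_t^i$ be the output of the level-$i$ combiner, and $p_t$ that of the top combiner.
> 2. Output
> $$v_t=\frac{\sum_{i,k}p_t(i)w_t^i(k)u_t^{i,k}}{\sum_{i,k}p_t(i)w_t^i(k)},\qquad v_t^i=w_t^i(\circ)v_t+\sum_kw_t^i(k)u_t^{i,k}.$$
> 3. Receive $F_t$ and set $g_t^i=\nabla F_t(v_t^i)-b_t^i+(2H+1)\mathbf 1\in[0,4H]^{\mathcal Z}$.
> 4. Give $g_t^i$ to each copy $(i,k)$. In the level-$i$ combiner, charge $\langle v_t,g_t^i\rangle$ to expert $\circ$ and $\langle u_t^{i,k},g_t^i\rangle$ to expert $k$. In the top combiner, charge $F_t(v_t^i)$ to level $i$.

All weights are positive, so Step 2 is well defined. It solves the fixed-point equation

$$v_t=\sum_ip_t(i)v_t^i.$$

Thus the default competes with every probe, and every probe competes with the default. This gives the two-sided bound in part (a) below. The proof is in Appendix D.

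**Lemma 3.** *Let $Y_t^i=F_t(v_t^i)-F_t(v_t)$. The following hold for every level $i$.*

*(a) For every dyadic interval $I$ and every prefix $I'$ of $I$,*

$$-10H^2\iota\sqrt{|I|}\ \le\ \sum_{t\in I'}Y_t^i\ \le\ 10H^2\iota\sqrt{|I|}+\frac{48K\kappa\,2^i|I|}{\sqrt N}.$$

*(b) For every prefix $J$ of $[N]$ and every benchmark sequence,*

$$\sum_{t\in J}\Big(F_t(v_t^i)-F_t(q^{\pi_t^\star,P_t})\Big)\le\tilde O\Big(H^3\sqrt{(1+\Delta_{\pi,J})N}+\kappa2^i\sqrt N\Big)+2H^2\sum_{t\in J}x_t^i .$$

## 6 A Minimax Optimal Algorithm

It remains to control the deficits. Lemma 2(b) does so on any interval where the probe is played. However, playing level $i$ throughout the block could cost about $2^i\sqrt N$, so we play it on a random $2^{-i}$ fraction of the intervals.

> **Algorithm 3: Randomly scheduled probes**
>
> **Input:** $\hat P$ and $N=2^n$.
>
> **Initialize:** start Algorithm 2. For each $(i,j)\in\Lambda$ and each dyadic interval $I$ of length $2^j$, draw an independent coin $\xi_{i,I}\sim\mathrm{Bernoulli}(2^{-i})$.
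>
> For $t=1,\dots,N$:
>
> 1. Let $I_j(t)$ be the dyadic interval of length $2^j$ that contains $t$.
> 2. Output a policy $\pi_t$ whose occupancy measure under $\hat P$ is
> $$\hat q_t=\frac1K\sum_{(i,j)\in\Lambda}\Big(\xi_{i,I_j(t)}\,v_t^i+(1-\xi_{i,I_j(t)})\,v_t\Big).$$
> 3. Pass $F_t$ to Algorithm 2.

Let $\tau\le N$ be the last episode played in the block. Let $M_i$ be the least number of intervals, each with transition variation at most $\gamma_i$, that partition $[1,\tau]$.

**Lemma 4.** *Condition on the history before a block. With probability at least $1-\delta/(2T)$ over the block's coins, the following hold whenever $\mathcal E$ holds:*

*(a) $\sum_{t<\tau}\big(F_t(\hat q_t)-F_t(v_t)\big)\le\tilde O(\kappa\sqrt N)$;*

*(b) $H^2\sum_{t<\tau}x_t^i\le\tilde O\big(\kappa\sqrt N\,(2^i+M_i/2^i)\big)$ for every level $i$.*

Choosing the best level for each block in the analysis, and then summing over blocks, gives the main result. The proofs for this section are in Appendix E.

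**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all benchmark sequences,*

$$R_T\le\tilde O\Big(H^3\sqrt{\Delta_\pi T}+\kappa\min\Big\{\sqrt{dLT},\ \sqrt{dT}+(d\Delta_P)^{1/3}T^{2/3}\Big\}\Big),$$

*where $d=HSA$ and $\kappa=H^3S^{3/2}A$. Its only parameters are $S,A,H,T$ and $\delta$. Each episode takes $O(HS^2A\log^2(2T))$ elementary operations and $O(\log(2T))$ evaluations of $F_t$ and $\nabla F_t$.*

Taking $\delta=1/T$ gives the same bound in expectation. Together with Theorem 1, this shows that for MDPs of a fixed size, at least that of Theorem 1, the minimax regret is

$$\tilde\Theta\Big(\sqrt{(1+\Delta_\pi)T}+\min\{\sqrt{LT},\ \Delta_P^{1/3}T^{2/3}\}\Big).$$

The need to explore therefore leaves the rate of Moreno et al. (2024b) unchanged.

When the losses also vary slowly, the same algorithm tracks the best policy of each episode. This extends the rates of Wei and Luo (2021) to convex objectives revealed after each episode.

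**Corollary 1.** *Let $L_F$ be the number of changes of the loss, and let $\Delta_F=\sum_{t<T}\sup_q|F_{t+1}(q)-F_t(q)|$. With probability at least $1-\delta$, the regret against the per-episode optimal policies is at most*

$$\mathrm{poly}(S,A,H)\cdot\tilde O\Big(\min\Big\{\sqrt{(L+L_F)T},\ \sqrt T+(\Delta_P+\Delta_F)^{1/3}T^{2/3}\Big\}\Big).$$

**Technical Highlights.** The separation of losses from transitions is what makes Lemma 4 possible. The planner sees neither coins nor trajectories, so all deficits are determined when the block starts. The nearly stationary intervals with a large deficit therefore form a fixed list, and a coin equal to $1$ on any of them ends the block. Only $\tilde O(2^i)$ of them can go by unnoticed. This argument never compares losses at different times, which is why adversarial losses do no harm.

A second difficulty is that the correction uses the model's occupancy measure, while the samples follow the true one. A change may cut off a state that the model expects to visit, and so hide further changes at that state. Lemma 9 handles this by a hybrid argument over layers, which needs the coordinate-wise form of the test.

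## 7 Conclusion

We determined how the dynamic regret of convex reinforcement learning depends on the number of episodes and on the three measures of non-stationarity. An efficient algorithm attains this rate without prior knowledge of those measures.

Several questions remain. The dependence on $S,A$ and $H$ can probably be improved. Our lower bound uses a nonsmooth objective, so smooth objectives may admit faster rates. The upper bound relies on an oblivious environment and on receiving $F_t$ after each episode, and we do not know what is achievable without these assumptions.

## Appendix A: Preliminaries

**Extra Notations.** If $m_I(z)\ge1$, let $\tilde P_I(z)$ be the average of $P_t(z)$ over the episodes $t\in I$ in which $z$ is visited.

**Auxiliary Lemmas.** The first is the standard simulation lemma.

**Lemma 5.** *Let $q=q^{\pi,P}$, $q'=q^{\pi',P'}$ and $\omega=\max_{h,s}\|\pi(\cdot|h,s)-\pi'(\cdot|h,s)\|_1$. Then*

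$$\|q-q'\|_1\le H\sum_zq(z)\|P(z)-P'(z)\|_1+H^2\omega .$$

*Proof.* Let $e_h$ be the $\ell_1$ distance between the $h$-th layers of $q$ and $q'$. Then $e_1\le\omega$. Stochastic matrices do not increase $\ell_1$ distance, so

$$e_{h+1}\le e_h+\sum_{z\text{ in layer }h}q(z)\|P(z)-P'(z)\|_1+\omega.$$

Unroll this recursion and sum over $h$. ∎

**Lemma 6.** *For distributions $p,p',p''$ and radii $r,r'\ge0$,*

$$D_r(p,p'')\le\|p-p'\|_1+D_r(p',p''),\qquad D_{2r+r'}(p,p'')\le D_r(p,p')+2D_{r'}(p',p'').$$

*Proof.* The first claim is the triangle inequality in each coordinate.

For the second, fix a coordinate with values $a,b,c$ under $p,p',p''$. Let $e$ and $e'$ be its contributions to $D_r(p,p')$ and $D_{r'}(p',p'')$. Then

$$|a-b|\le r\sqrt b+r^2+e,\qquad|b-c|\le r'\sqrt c+r'^2+e'.$$

The second inequality gives $\sqrt b\le\sqrt c+r'+\sqrt{e'}$. Using $r\sqrt{e'}\le r^2/4+e'$,

$$|a-c|\le(r+r')\sqrt c+\tfrac54r^2+rr'+r'^2+e+2e'\le(2r+r')\sqrt c+(2r+r')^2+e+2e'.$$

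Sum over the coordinates. ∎

**Lemma 7.** *The following event $\mathcal E$ has probability at least $1-\delta/2$. For every interval $I\subseteq[T]$ and every $z$,*

$$\sum_{t\in I}q_t(z)\le74\iota\max\{1,m_I(z)\},$$

*and if $m_I(z)\ge1$, then*

$$D_{\sigma_I(z)}(\bar P_I(z),\tilde P_I(z))=D_{\sigma_I(z)}(\tilde P_I(z),\bar P_I(z))=0.$$

*Proof.* Let $X$ be a sum of at most $T$ adapted $\{0,1\}$-valued variables, and let $\mu$ be the sum of their conditional means. For $|\zeta|\le1$ we have $e^\zeta-1\le\zeta+\zeta^2$, so the usual supermartingale argument gives $\mathbb E\exp(\zeta(X-\mu)-\zeta^2\mu)\le1$.

By Markov's inequality and a union bound, with probability at least $1-2Te^{-\iota}$,

$$|X-\mu|\le\zeta\mu+\iota/\zeta\qquad\text{for all }\zeta\in\{2^{-l}:0\le l\le\log_2T\}.$$

Take $\zeta=1$ if $\mu\le\iota$. Otherwise take the grid point in $(\frac12\sqrt{\iota/\mu},\sqrt{\iota/\mu}]$. In both cases,

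$$|X-\mu|\le r\sqrt\mu+r^2,\qquad r=3\sqrt\iota.$$

It follows that $\sqrt\mu\le\sqrt X+2r$, since otherwise $\mu-X>2r\sqrt\mu\ge r\sqrt\mu+2r^2$. Consequently,

$$|X-\mu|\le2r\sqrt{\min\{X,\mu\}}+(2r)^2,\qquad\mu\le2X+72\iota. \tag{1}$$

For the first claim, apply (1) to the indicators of visiting $z$ during $I$. Their conditional means are $q_t(z)$.

For the second, apply (1) to the indicators of visiting $z=(h,s,a)$ and moving to $s'$, conditioning on everything up to the $h$-th action of the episode. Then $X$ and $\mu$ are $m_I(z)$ times the $s'$-entries of $\bar P_I(z)$ and $\tilde P_I(z)$. Dividing by $m_I(z)$ gives the claim.

There are at most $2d^2T^2$ applications of (1), and $4d^2T^3e^{-\iota}\le\delta/2$. ∎

## Appendix B: Omitted Details in Section 3

We use one published result.

**Lemma 8** (Cai and Low, 2011, Lemma 1; Bernstein, 1914). *There is a universal constant $c_0>0$ such that, for every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $0,\dots,k$ and*

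$$\mathbb E_{\nu_1}|X|-\mathbb E_{\nu_0}|X|\ge c_0/k.$$

Cai and Low obtain a gap equal to twice the error of the best uniform approximation of $|x|$ by polynomials of degree $k$. Bernstein showed that this error has order $1/k$.

**Proof of Theorem 1(a).**

*Parameters.* Let $k$ be the least even integer with $2^k\ge4T$. Take $\nu_0,\nu_1$ from Lemma 8, and let $g\in[c_0/k,1]$ be their gap. Set

$$M=\max\Big\{1,\big\lfloor\min\{\bar L,\bar\Delta_P^{2/3}T^{1/3}\}\big\rfloor\Big\},\qquad m=\lceil T/M\rceil,\qquad\varepsilon=\frac g{8\sqrt m}.$$

Split $[T]$ into $M$ consecutive segments of length at most $m$.

*The instance.* The actions are $\{1,2\}$ and the states are $\{1,2\}\times\{+,-\}$. Draw a good action $a^\star$ uniformly. Independently for each segment and each action $a$, draw $X_a$ from $\nu_0$ if $a=a^\star$ and from $\nu_1$ otherwise.

During that segment, action $a$ in the first layer leads to state $(a,\pm)$ with probability $(1\pm\varepsilon X_a)/2$. The second-layer transitions are fixed. Writing $q_2(s)=\sum_{a'}q(2,s,a')$, the loss in every episode is

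$$F(q)=\sum_{a\in\{1,2\}}|q_2(a,+)-q_2(a,-)|.$$

This function is convex and has subgradients in $[-1,1]^{\mathcal Z}$. A policy whose first action has distribution $\pi(\cdot)$ has loss $\varepsilon\sum_a\pi(a)|X_a|\in[0,\varepsilon]$. The benchmark always plays $a^\star$.

Every realization has $L\le M\le\bar L$. If $M=1$, then $\Delta_P=0$. Otherwise $\Delta_P\le2\varepsilon M\le M^{3/2}/(4\sqrt T)\le\bar\Delta_P$.

*Past segments reveal little about $a^\star$.* For each segment and action, draw in advance a list of $m$ signs, independent given $X_a$ and with mean $\varepsilon X_a$. The $l$-th episode of the segment uses the $l$-th sign of the chosen action. When $X\sim\nu_b$, a list has law

$$Q_b(y)=2^{-m}\,\mathbb E_{\nu_b}\prod_{l=1}^m(1+\varepsilon Xy_l)=2^{-m}\sum_{R\subseteq[m]}\varepsilon^{|R|}\,\mathbb E_{\nu_b}[X^{|R|}]\prod_{l\in R}y_l .$$

The terms with $|R|\le k$ agree for $b=0$ and $b=1$. By Cauchy–Schwarz, Parseval's identity and $m\varepsilon^2\le1/64$,

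$$\mathrm{TV}(Q_0,Q_1)\le\frac12\Big(\sum_{r>k}4\binom mr\varepsilon^{2r}\Big)^{1/2}\le\Big(\sum_{r>k}(m\varepsilon^2)^r\Big)^{1/2}\le2^{-k}\le\frac1{4T}. \tag{2}$$

*The regret of one episode.* Fix $t$. The policy $\pi_t$ is a function of the lists of the current and earlier segments, together with randomness that is independent of the instance.

Replace the two current lists by independent fair signs. Conditionally on all other variables, the KL divergence from the original lists to the new ones is at most $2m\varepsilon^2$. By Pinsker's inequality, the joint law moves by at most $\varepsilon\sqrt m=g/8$ in total variation. The learner's expected loss therefore moves by at most $\varepsilon g/8$.

After this replacement, $\pi_t$ is independent of the current $(X_1,X_2)$ given $a^\star$. Its expected regret in episode $t$ is thus $\varepsilon g\,\mathbb E[1-\pi_t(a^\star)]$.

Now also replace each earlier list of the bad action by an independent draw from $Q_0$. This makes $\pi_t$ independent of $a^\star$, so $1-\pi_t(a^\star)$ has mean $1/2$. By (2), this second replacement moves the law of $(a^\star,\pi_t)$ by at most $M/(4T)\le1/4$. Hence $\mathbb E[1-\pi_t(a^\star)]\ge1/4$ before it.

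In the original process, episode $t$ therefore has expected regret at least $\varepsilon g/4-\varepsilon g/8$. Summing over $t$ and using $m\le2T/M$,

$$\mathbb E[R_T]\ge\frac{g^2T}{64\sqrt m}\ge\frac{g^2\sqrt{MT}}{64\sqrt2}.$$

Some realization of the instance attains this average. The claim follows from $g=\Omega(1/\ln T)$ and $M\ge\frac12\min\{\bar L,\bar\Delta_P^{2/3}T^{1/3}\}$. ∎

**Proof of Theorem 1(b).** In each episode, draw an action uniformly and independently, and let $F_t(q)$ be the first-layer probability of that action. Every learner has expected loss $1/2$ per episode.

Split $[T]$ into $M=1+\lfloor\bar\Delta_\pi/2\rfloor\le T$ segments, each of length at least $\lfloor T/M\rfloor$. In a segment of length $m$, the better action in hindsight has expected total loss $m/2-\Omega(\sqrt m)$, by Khintchine's inequality. The benchmark that plays these actions has path length at most $2(M-1)\le\bar\Delta_\pi$. The expected regret against it is $\Omega(\sqrt{MT})$, and some realization attains this. ∎

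## Appendix C: Omitted Details in Section 4

Restarting the loss learner at each model update, as Algorithm 1 does, was used for fixed transitions by Jin et al. (2021).

### C.1 Proof of Lemma 1

Cut time into *phases* at the failed tests. A block of planned length $N$ is preceded in its phase by $N-1$ episodes. So in a phase of length $m$, every planned length is at most $m$, the planned lengths sum to at most $2m$, and there are at most $\iota$ blocks. This proves the first statement. It remains to count the failures.

Consider a failure with chosen pair $(I,z)$. Call it *informative* if $z$ has been chosen before and $m_I(z)\le2m_{I'}(z)$, where $(I',z)$ is the most recent earlier choice of $z$. At such a failure, $\hat P(z)=\bar P_{I'}(z)$ and $\sigma_{I'}(z)\le2\sigma$, where $\sigma=\sigma_I(z)$.

Let the *window* $J$ of this failure run from the start of $I'$ to the end of $I$. Omitting the argument $z$, Lemmas 6 and 7 give

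$$\lambda<D_{4\sigma}(\bar P_I,\hat P)\le D_\sigma(\bar P_I,\tilde P_I)+2\|\tilde P_I-\tilde P_{I'}\|_1+2D_{2\sigma}(\tilde P_{I'},\bar P_{I'})\le2\Delta_{P,J}. \tag{3}$$

The intervals chosen at different failures are disjoint. Hence, for a fixed $z$, each episode lies in at most two windows, and in total it lies in at most $2d$ windows.

Suppose there are $U$ informative failures, in blocks of planned lengths $N_1,\dots,N_U$. By (3), every window contains a change, so $U\le2d(L-1)$.

Since $\lambda\ge N^{-1/2}$, (3) also gives $\sum_fN_f^{-1/2}\le4d\Delta_P$. These blocks lie in different phases, so $\sum_fN_f\le T$. By Hölder's inequality,

$$U\le\Big(\sum_fN_f^{-1/2}\Big)^{2/3}\Big(\sum_fN_f\Big)^{1/3}\le(4d\Delta_P)^{2/3}T^{1/3}.$$

Every other failure either is the first at its $z$, or has more than twice the visit count of the previous failure at that $z$. These counts lie in $[1,T]$. The total number of failures is therefore at most $(d+U)(1+\log_2T)$, which gives the bound on $B$. ∎

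### C.2 Proof of Lemma 2

We first show how error bounds weighted by the true occupancy measure yield bounds in terms of the model's occupancy measure.

**Lemma 9.** *Suppose that $D_{r(y)}(P(y),\hat P(y))\le\lambda'$ for all $y\in\mathcal Z$. For a policy $\pi$, let $q=q^{\pi,P}$, $\hat q=q^{\pi,\hat P}$ and $G=HS\sum_yq(y)r(y)^2$. Then for every $z$,*

$$\hat q(z)\cdot\tfrac12\|P(z)-\hat P(z)\|_1\le4\sqrt{\hat q(z)G}+6G+4H\lambda'.$$

*Proof.* Fix $z$ in layer $h$ and a set $\mathcal U$ of states. Let $E$ be the event that the trajectory visits $z$ and next moves into $\mathcal U$.

For $l=1,\dots,h+1$, let $\mu_l$ be the probability of $E$ under $\pi$ when the layers before $l$ use $P$ and the remaining layers use $\hat P$. Then

$$\mu_1=\hat q(z)\hat P(\mathcal U|z),\qquad\mu_{h+1}=q(z)P(\mathcal U|z).$$

For $y$ in layer $l\le h$, let $W_y(s')\in[0,1]$ be the probability of $E$ when the trajectory is at $y$, moves to $s'$, and then follows $\pi$ and $\hat P$. With sums over $y$ in layer $l$,

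$$\mu_l=\sum_yq(y)\langle\hat P(y),W_y\rangle,\qquad\mu_{l+1}=\sum_yq(y)\langle P(y),W_y\rangle .$$

By the hypothesis and Cauchy–Schwarz,

$$|\langle P(y)-\hat P(y),W_y\rangle|\le r(y)\sqrt{S\langle\hat P(y),W_y\rangle}+Sr(y)^2+\lambda'.$$

Let $G_l=S\sum_{y\text{ in layer }l}q(y)r(y)^2$, so that $\sum_{l\le h}G_l\le G/H$. A second use of Cauchy–Schwarz gives

$$|\mu_{l+1}-\mu_l|\le\sqrt{\mu_lG_l}+G_l+\lambda'.$$

Let $e=\max_l|\mu_l-\mu_1|$, so that $\mu_l\le\hat q(z)+e$. Summing over $l$,

$$e\le\sqrt{(\hat q(z)+e)G}+G+H\lambda'\le\sqrt{\hat q(z)G}+\frac e2+\frac{3G}2+H\lambda'.$$

Therefore, for every $\mathcal U$,

$$|q(z)P(\mathcal U|z)-\hat q(z)\hat P(\mathcal U|z)|\le2\sqrt{\hat q(z)G}+3G+2H\lambda'. \tag{4}$$

Taking $\mathcal U$ to be the set of all states gives the same bound for $|q(z)-\hat q(z)|$. By the triangle inequality, $\hat q(z)|P(\mathcal U|z)-\hat P(\mathcal U|z)|$ is at most twice the right side of (4). Maximizing over $\mathcal U$ proves the lemma. ∎

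**Proof of Lemma 2.** Let $r(z)=6\sigma_I(z)$. If $m_I(z)\ge1$, then Lemmas 6 and 7 and the passed test give, for every $t\in I$,

$$D_r(P_t,\hat P)\le\|P_t-\tilde P_I\|_1+D_{\sigma_I}(\tilde P_I,\bar P_I)+2D_{4\sigma_I}(\bar P_I,\hat P)\le\Delta_{P,I}+2\lambda\le3\gamma, \tag{5}$$

where the argument $z$ is omitted. If $m_I(z)=0$, then $r(z)\ge1$ and the left side of (5) is zero.

Define $\psi_t=S\sum_zq_t(z)r(z)^2$. By Lemma 7,

$$\sum_{t\in I}\psi_t\le Sd\cdot74\iota\cdot36^2\iota\le\theta. \tag{6}$$

(a) By (5) and the AM–GM inequality,

$$\|P_t(z)-\hat P(z)\|_1\le\min\{2,\ \sqrt Sr(z)+Sr(z)^2+3\gamma\}\le2\sqrt Sr(z)+3\gamma\le4\gamma+\frac{Sr(z)^2}\gamma .$$

Lemma 5 then gives $\|q_t-\hat q_t\|_1\le4H^2\gamma+H\psi_t/\gamma$. Sum over $t$ and apply (6).

(b) Let $\beta=24H\gamma$. Since $\epsilon_t\le1$, only triples with $\hat q_t(z)>\beta$ can contribute. Apply Lemma 9 with $\lambda'=3\gamma$ and $G=H\psi_t$. We have $4H\lambda'=\beta/2$ and

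$$4\sqrt{\hat q_t(z)G}\le\frac\beta2+\frac{8\hat q_t(z)G}\beta.$$

Dividing the conclusion of Lemma 9 by $\hat q_t(z)>\beta$ yields

$$\epsilon_t(z)\le\frac\beta{\hat q_t(z)}+\frac{14G}\beta\le\frac\beta{\hat q_t(z)}+\frac{\psi_t}\gamma .$$

So the $t$-th summand in (b) is at most $\psi_t/\gamma$, and (6) finishes the proof. ∎

## Appendix D: Omitted Details in Section 5

We include short proofs of the guarantees of the two subroutines. Using a grid of rates to adapt to the path length follows Zhang et al. (2018).

**Lemma 10.** *Each combiner in Algorithm 2 satisfies*

$$\sum_{t\in I'}(\langle w_t,y_t\rangle-y_t(e))\le10H^2\iota\sqrt{|I|}$$

*for every expert $e$, dyadic interval $I$ and prefix $I'$ of $I$.*

*Proof.* The losses given to a combiner differ by at most $4H^2$, so $|\rho_t(e)|\le1$ and all weights stay positive. The change in the total weight at time $t$ is proportional to $\sum_ew_t(e)\rho_t(e)=0$. Hence each weight is always at most $2N(n+2)\le e^\iota$.

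Apply $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$, to the value of $W_{I,e}$ at the end of $I'$. This gives

$$\frac{\sum_{t\in I'}\rho_t(e)}{2\sqrt{|I|}}-\frac14\le\iota.$$

Rearranging and multiplying by $4H^2$ proves the claim. ∎

**Lemma 11.** *Let $u_t^\star=q^{\pi_t^\star,\hat P}$. For every level $i$ and prefix $J$ of $[N]$, some $k\in\{0,\dots,n\}$ satisfies*

$$\sum_{t\in J}\langle u_t^{i,k}-u_t^\star,g_t^i\rangle\le(4\iota+8)H^3\sqrt{(1+\Delta_{\pi,J})N}.$$

*Proof.* Fix a copy with rate $\eta$, and drop the superscripts $i$ and $k$. Let $\phi_t$ be the entrywise logarithm of its policy at time $t$. Because of the uniform mixing, the entries of $\phi_t$ lie in $[-\ln(2NA),0]\subseteq[-\iota,0]$.

Let $V$ and $Q$ be the functions computed at time $t$. The update gives $\phi_{t+1}(z)-\phi_t(z)\ge V(h,s)-Q(z)-1/N$. Since $u_t^\star$ is an occupancy measure under $\hat P$, the value terms telescope over the layers:

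$$\langle u_t^\star,\phi_{t+1}-\phi_t\rangle\ge V(1,s_{\rm init})-\eta\langle u_t^\star,g_t\rangle-H/N. \tag{7}$$

Let $X=\eta\sum_hg_t(z_h)\in[0,4\eta H^2]$, where $(z_h)$ is a trajectory of the copy's policy under $\hat P$. Backward induction with Jensen's inequality gives $e^{-V(1,s_{\rm init})}\le\mathbb Ee^{-X}$. Since $e^{-X}\le1-X+X^2/2$,

$$V(1,s_{\rm init})\ge\mathbb EX-\tfrac12\mathbb EX^2\ge\eta\langle u_t,g_t\rangle-8\eta^2H^4. \tag{8}$$

Summation by parts and Lemma 5 give

$$\sum_{t\in J}\langle u_t^\star,\phi_{t+1}-\phi_t\rangle\le\iota\Big(H+\sum_{t,t+1\in J}\|u^\star_{t+1}-u_t^\star\|_1\Big)\le\iota H^2(1+\Delta_{\pi,J}).$$

Combining this with (7) and (8),

$$\sum_{t\in J}\langle u_t-u_t^\star,g_t\rangle\le\frac{2\iota H^2(1+\Delta_{\pi,J})}\eta+8\eta H^4N .$$

Since $1+\Delta_{\pi,J}\le2N-1\le N^2$, some $k\le n$ has $2^k\le\sqrt{1+\Delta_{\pi,J}}<2^{k+1}$. Its rate $\eta=2^k/(H\sqrt N)$ gives the claim. ∎

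**Proof of Lemma 3.** By the definition of the correction term,

$$\langle v_t^i,b_t^i\rangle\le48KH^2d\gamma_i=48K\kappa\,2^i/\sqrt N. \tag{9}$$

Every $u\in\mathcal Q$ has total mass $H$, so the constant in $g_t^i$ cancels in differences. By convexity,

$$F_t(v_t^i)-F_t(u)\le\langle v_t^i-u,g_t^i\rangle+\langle v_t^i,b_t^i\rangle-\langle u,b_t^i\rangle. \tag{10}$$

Also, the mixed loss of the level-$i$ combiner is exactly $\langle v_t^i,g_t^i\rangle$.

(a) The fixed-point equation and convexity give $F_t(v_t)\le\sum_{i'}p_t(i')F_t(v_t^{i'})$. Lemma 10 for the top combiner then yields the lower bound.

For the upper bound, take $u=v_t$ in (10) and drop the last term. Then apply (9), and Lemma 10 for expert $\circ$ of the level-$i$ combiner.

(b) By the Lipschitz property, Lemma 5 and the definition of the deficit,

$$F_t(u_t^\star)-F_t(q^{\pi_t^\star,P_t})\le2H\langle u_t^\star,\epsilon_t\rangle\le\langle u_t^\star,b_t^i\rangle+2H^2x_t^i .$$

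Add (10) with $u=u_t^\star$. The correction on the benchmark cancels, leaving

$$F_t(v_t^i)-F_t(q^{\pi_t^\star,P_t})\le\langle v_t^i-u_t^{i,k},g_t^i\rangle+\langle u_t^{i,k}-u_t^\star,g_t^i\rangle+\langle v_t^i,b_t^i\rangle+2H^2x_t^i$$

for every $k$. Take $k$ from Lemma 11 and sum over $J$. The first three terms are bounded by Lemma 10 with $I=[N]$, by Lemma 11, and by (9), respectively. ∎

## Appendix E: Omitted Details in Section 6

### E.1 Proof of Lemma 4

Condition on the history before the block. This fixes the block's starting time, $\hat P$ and $N$. For the analysis, let Algorithm 2 run for all $N$ episodes, extending the environment beyond episode $T$ by repeating its last episode.

The environment is oblivious, and the planner receives only the loss functions. Therefore $v_t$, $v_t^i$, $Y_t^i$ and $x_t^i$ are deterministic for all $t\le N$. In particular, they do not depend on the coins.

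**(a)** By convexity,

$$F_t(\hat q_t)-F_t(v_t)\le\frac1K\sum_{(i,j)\in\Lambda}\xi_{i,I_j(t)}Y_t^i.$$

Fix $(i,j)\in\Lambda$. Write $Y(I)=\sum_{t\in I}Y_t^i$ and $C=10H^2\iota+48K\kappa=\tilde O(\kappa)$. Then

$$\sum_{t<\tau}\xi_{i,I_j(t)}Y_t^i=2^{-i}Y([1,\tau-1])+\sum_{I\text{ dyadic},\ |I|=2^j}(\xi_{i,I}-2^{-i})\,Y(I\cap[1,\tau-1]).$$

The first term is at most $C\sqrt N$, by Lemma 3(a) applied to $[N]$.

Since $2^i2^{j/2}\le\sqrt N$, Lemma 3(a) also gives $|Y(I')|\le C2^{j/2}$ for every prefix $I'$ of a dyadic interval of length $2^j$. At most one interval in the second term is cut by $\tau$, and it contributes at most $C\sqrt N$.

The remaining contribution is the sum over the first $l$ intervals, for some $l\le N/2^j$. For each fixed $l$, this is a sum of independent centered variables with ranges at most $C2^{j/2}$. By Hoeffding's inequality, it is at most $C\sqrt{\iota N}$ except with probability $e^{-\iota}$. A union bound over $l$ and $(i,j)$ proves (a), with failure probability at most $KNe^{-\iota}$.

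**(b)** Fix a level $i$. Call a dyadic interval $I$ *eligible* if $|I|\le N/4^i$ and $\Delta_{P,I}\le\gamma_i$. Call an eligible interval *heavy* if

$$\sum_{t\in I}x_t^i>\theta/\gamma_i.$$

The set of heavy intervals is deterministic. No singleton is heavy, because $x_t^i\le1$ and $\gamma_i\le\sqrt S\le\theta$.

*Few heavy intervals end before $\tau$.* Suppose that an eligible interval $I$ ends before $\tau$ and has $\xi_{i,I}=1$. Then $I$ passed the test, and $\hat q_t\ge v_t^i/K$ for all $t\in I$. The latter gives

$$\min\Big\{1,\frac{24H\gamma_i}{\hat q_t(z)}\Big\}\le\frac{b_t^i(z)}{2H}.$$

On $\mathcal E$, Lemma 2(b) with $\gamma=\gamma_i$ now shows that $I$ is not heavy. So every heavy interval that ends before $\tau$ has coin $0$.

Order the heavy intervals by right endpoint, breaking ties in a fixed way. If there are at least $2^i\iota$ of them, the first $2^i\iota$ all have coin $0$ with probability at most $e^{-\iota}$. Outside this event, and on $\mathcal E$, fewer than $2^i\iota$ heavy intervals end before $\tau$.

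*Covering by intervals that are not heavy.* Take the partition that defines $M_i$, restrict it to $[1,\tau-1]$, and cut it further at the multiples of $N/4^i$. Decompose each piece into dyadic intervals. This partitions $[1,\tau-1]$ into at most $2\iota(M_i+4^i)$ eligible intervals.

While the partition contains a heavy interval, replace that interval by its two halves, which are also eligible. Each replacement adds one piece and uses a different heavy interval ending before $\tau$. The final partition thus has at most $2\iota(M_i+4^i)+2^i\iota$ pieces, none of them heavy. Hence

$$\sum_{t<\tau}x_t^i\le\frac{3\iota\theta}{\gamma_i}(M_i+4^i).$$

Since $H^2\theta/\gamma_i=10^5\iota^2\kappa\sqrt N/2^i$, this proves (b).

There are at most $K$ levels, and $K\le N^2\le T^2$. The total failure probability in (a) and (b) is therefore at most $2T^3e^{-\iota}\le\delta/(2T)$. ∎

### E.2 Single Block Regret Analysis

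**Lemma 12.** *Suppose that $\mathcal E$ and the conclusions of Lemma 4 hold for a block $J=[1,\tau]$ of planned length $N$. Then, for every benchmark sequence, the regret in $J$ is at most*

$$\tilde O\Big(H^3\sqrt{\Delta_{\pi,J}N}+\kappa\min\Big\{\sqrt{L_JN},\ \sqrt N+\Delta_{P,J}^{1/3}N^{2/3}\Big\}\Big).$$

*Proof.* Episode $\tau$ contributes at most $2H$. For any level $i$, the regret of an episode $t<\tau$ equals

$$\big[F_t(q_t)-F_t(\hat q_t)\big]+\big[F_t(\hat q_t)-F_t(v_t)\big]+\big[F_t(v_t)-F_t(v_t^i)\big]+\big[F_t(v_t^i)-F_t(q^{\pi_t^\star,P_t})\big].$$

We sum each bracket over $t<\tau$.

For the first, partition $[1,\tau-1]$ into at most $2\iota M_i$ dyadic intervals, each with variation at most $\gamma_i$. All of them passed the test. By the Lipschitz property and Lemma 2(a), the sum is at most

$$4H^2\gamma_iN+\frac{2\iota M_iH\theta}{\gamma_i}=\tilde O\big(\kappa\sqrt N(2^i+M_i/2^i)\big).$$

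The second sum is at most $\tilde O(\kappa\sqrt N)$ by Lemma 4(a). The third is at most $10H^2\iota\sqrt N$ by Lemma 3(a). The fourth is bounded by Lemmas 3(b) and 4(b). Since $H^3\le\kappa$, the regret in the block is at most

$$\tilde O\Big(H^3\sqrt{\Delta_{\pi,J}N}+\kappa\sqrt N\,(2^i+M_i/2^i)\Big)\qquad\text{for every level }i. \tag{11}$$

To bound $M_i$, start a new piece whenever the variation of the current piece would exceed $\gamma_i$. This gives

$$M_i\le\min\Big\{L_J,\ 1+\frac{\Delta_{P,J}}{2^i\lambda}\Big\}.$$

Let

$$\alpha=\min\Big\{\sqrt{L_J},\ \max\{1,(\Delta_{P,J}/\lambda)^{1/3}\}\Big\}\in[1,\sqrt N],$$

and choose the level with $2^i\le\alpha<2^{i+1}$. If $\alpha=\sqrt{L_J}$, then $M_i/2^i\le2\alpha$. Otherwise $M_i/2^i\le1+\alpha^3/4^i\le5\alpha$. In both cases, $2^i+M_i/2^i\le6\alpha$.

Substituting into (11) and using $\lambda\ge N^{-1/2}$ proves the lemma. ∎

### E.3 Proof of Theorem 2

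There are at most $T$ blocks. By Lemmas 4 and 7, with probability at least $1-\delta$, the event $\mathcal E$ holds and Lemma 12 applies to every block. Neither event depends on the benchmark.

Let the blocks be $J_1,\dots,J_B$, with planned lengths $N_1,\dots,N_B$. They are disjoint, and $\sum_bN_b\le2T$ by Lemma 1. The Cauchy–Schwarz and Hölder inequalities give

$$\sum_b\sqrt{\Delta_{\pi,J_b}N_b}\le\sqrt{2\Delta_\pi T},\qquad\sum_b\sqrt{L_{J_b}N_b}\le\sqrt{2(L+B)T},$$

$$\sum_b\Big(\sqrt{N_b}+\Delta_{P,J_b}^{1/3}N_b^{2/3}\Big)\le\sqrt{2BT}+\Delta_P^{1/3}(2T)^{2/3}.$$

By Lemma 1, we may substitute $B=\tilde O(dL)$ in the second bound and $B=\tilde O(d+(d\Delta_P)^{2/3}T^{1/3})$ in the third. This proves the regret bound.

For the running time, each of the $O(\log^2(2T))$ mirror descent copies makes one backward and one forward pass per episode, at cost $O(HS^2A)$. Only $n+1$ dyadic intervals contain a given episode, and their weights, counts and coins can be created when they begin. Each test costs $O(HS^2A)$. Finally, $F_t$ and $\nabla F_t$ are evaluated once per level. ∎

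### E.4 Proof of Corollary 1

Let $f_t(\pi)=F_t(q^{\pi,P_t})$. Its minimizers can be chosen to change only when $(F_t,P_t)$ changes. They then have path length at most $2(L+L_F)$, and Theorem 2 gives the first bound.

For the second bound, Lemma 5 gives

$$\sum_{t<T}\|f_{t+1}-f_t\|_\infty\le\Delta:=\Delta_F+H^2\Delta_P.$$

If $\Delta=0$, the first bound suffices. Otherwise, let $\omega=(\Delta/T)^{1/3}$, and partition $[T]$ greedily into at most $1+\Delta/\omega$ intervals on each of which this variation is at most $\omega$.

On each interval, use the minimizer of its first episode as the benchmark. This sequence is $2\omega$-optimal in every episode and has path length at most $2\Delta/\omega$. Apply Theorem 2 to it and add $2\omega T$. The claim follows because $\sqrt{\Delta T/\omega}=\omega T=\Delta^{1/3}T^{2/3}$. ∎
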